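\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\def\Ex{\mathbb E}
\def\1{\boldsymbol 1}
\def\Ep{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\begin{document}

\begin{center}
\bf\Large Dimension-Free Optimal Bandit Regret for Nonnegative Costs\\ in the Oblivious and Stochastic Settings
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

\noindent We consider multi-armed bandits whose cost vectors are nonnegative and have Euclidean norm at most $L$. For a known horizon $N$ we give one algorithm with expected regret $O(L\sqrt N)$ against oblivious adversaries, and pseudo-regret $O(L^2\log(N)/\Delta)$ for i.i.d costs with a unique optimal arm and gap $\Delta$. Neither bound depends on the number of arms and both have the optimal order. Thus the dimension-free worst-case rate of the Subgradient algorithm can be attained for these costs while seeing one coordinate per turn.

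\section{Introduction}

Anderson and Leith \cite{AL} proved that lazy Subgradient is \emph{universal} on the simplex. When the cost vectors have Euclidean norm at most $L$, it has regret $O(L\sqrt N)$ in the worst case and pseudo-regret $O(L^2/\Delta)$ in the i.i.d case. Unlike the corresponding bounds for Hedge \cite{MG}, these do not involve the dimension $d$. Their algorithm sees the whole cost vector, but most work on universal algorithms concerns bandits. We ask whether a universal bandit algorithm can also be dimension-free, and show that for nonnegative costs and oblivious adversaries it can.

On turn $n$ we select an arm $I_n\in\{1,\ldots,d\}$, pay $b_n(I_n)$ and learn nothing else about the cost vector $b_n$. For nonnegative costs the Exp3 algorithm has regret at most $L\sqrt{2N\log d}$. With full information the logarithm is removed by using a quadratic potential in place of the entropy. With bandit feedback this fails, since the estimated cost of a rarely played arm has large variance. Indeed no argument that is also valid for adaptive adversaries can remove the logarithm (Example 2). The algorithm has to use randomness that the adversary cannot react to.

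\subsection{Related Work}

For costs in $[0,1]^d$ and $N\ge d$ the minimax regret has order $\sqrt{dN}$ \cite{ACFS,AB}. Kwon and Perchet \cite{KP} study sparse costs. Bubeck, Cohen and Li \cite{BCL} extend the Euclidean bound of Exp3 to signed costs, keeping the factor $\sqrt{\log d}$ and adding a term of order $d\log N$. Zhang \cite{Z1} recently proved the optimal first-order bound $O(\sqrt{dL^*}+d)$, where $L^*$ is the total cost of the best arm. On the Euclidean unit ball $L^*$ can be $N/\sqrt d$, so the leading term can be $d^{1/4}\sqrt N$.

Universal bandit algorithms go back to \cite{BS}, and Tsallis-INF \cite{ZS} has the optimal orders for costs in a cube. There are refinements for small variances \cite{ITH} and for sparse costs \cite{TIH,NIKM}. All these bounds depend on $d$.

Several of our ingredients have precedents. Zhang \cite{Z2} uses randomised subroutines to get switching regret bounds for oblivious adversaries that are impossible for adaptive ones \cite{MZ}. Random admission and eviction of experts is used in \cite{PR} to save memory. We track a sum by sampling its increments, as in distributed counting \cite{HYZ}. The idea of limiting how much internal randomness feeds back into the input appears in \cite{HKMMS}. Two of our updates are forms of implicit exploration \cite{KNVM}, and one term in our potential is a version of Doob's upcrossing strategy. Section 4 proposes a candidate arm and then tests it, in the spirit of \cite{DWZ}.

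\subsection{Results and Contribution}

Theorem 1 gives expected regret at most $50L\sqrt N$ for nonnegative costs chosen in advance. It follows that the minimax regret for such costs has order $L\min\{\sqrt N,N/\sqrt d\}$ for all $d\ge2$ and all $N$. The theorem is about the order of the regret. Its constant improves on Exp3 only for extremely large $d$.

Theorem 2 gives an algorithm that keeps the $O(L\sqrt N)$ bound and has pseudo-regret $O(L^2\log(N)/\Delta)$ for nonnegative i.i.d costs with a unique optimal arm. Both algorithms are given $d,N,L$ but not $\Delta$.

The proof runs exponential weights with a step size far too large for the usual analysis. We can afford this because most arms have weight zero, and receive positive weight only at random times. The law of the weight then has a density bound that is preserved exactly by bandit updates (Lemma 1). This bound controls both the price of exploration and the time needed to discover a good arm. It holds only if the rest of the algorithm does not react to the weight, and yet the weights must be normalised. We resolve this conflict by normalising with an estimate to which almost no arm contributes.

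Section 5 shows that dimension-free bounds fail for signed costs and for adaptive adversaries.

\section{Terminology and Notation}

We write $x(i)$ for the components of $x\in\mathbb R^d$, $e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. Logarithms are natural and $d\ge 2$.

Until Section 5 all cost vectors are nonnegative with norm at most $L$. In the proofs we rescale so that $L=1$. The vectors $b_1,\ldots,b_N$ are arbitrary but fixed before play, which is to say the adversary is \emph{oblivious}. The \emph{expected regret to arm $j$} is $\Ex\sum_n(b_n(I_n)-b_n(j))$, and the \emph{expected regret} is its maximum over $j$. An arm $j$ of least total cost satisfies
\begin{equation}\label{light}
\sum_{n=1}^N b_n(j)^2\le\sum_{n=1}^N b_n(j)\le\frac1d\sum_{n=1}^N\sum_{i=1}^d b_n(i)\le \frac N{\sqrt d}.
\end{equation}

We write i.i.d cost vectors as $a_1,a_2,\ldots$ and their mean as $a$. The components of $a_n$ may be dependent. We assume $a$ has a unique least component $a(j^*)$ and put $\Delta=\min_{i\ne j^*}(a(i)-a(j^*))$. The \emph{pseudo-regret} is $\Ex\sum_n(a(I_n)-a(j^*))$.

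We use the standard fact that Exp3 with unbiased cost estimates and a tuned step size has expected regret at most $\sqrt{2N\log d}$. See \cite[Section 2.2]{BCL}.

\section{Regret}

\begin{theorem}
There is a bandit algorithm that, given $d,N,L$, has expected regret at most $50L\sqrt N$ on every fixed sequence of nonnegative cost vectors with all $\|b_n\|\le L$.
\end{theorem}

If $d>N$ we play uniformly, and by \eqref{light} the regret is at most $N/\sqrt d$. If $\log d\le500$ we run Exp3. So for the proof assume $d\le N$ and $\ell=\log d>500$. The algorithm is built from the following process.

\begin{definition}
Fix $\eta,\beta>0$ and $0<w_0<\kappa$. Let $b_n,c_n,\theta_n\ge0$ be deterministic scalars with $c_n\kappa\le1$ and $\eta\theta_n\le1/2$. The \emph{token process} starts with no tokens and does the following on turn $n$.
\begin{itemize}
\item[(T1)] Each token is \emph{hit} independently with probability $c_nw$, where $w$ is its weight. A hit changes the weight to $w-\beta b_n$. If this is below $w_0$ the token dies, with \emph{shortfall} $(w_0-w+\beta b_n)/\beta$.
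\item[(T2)] All weights are multiplied by $e^{\beta\theta_n}$.
\item[(T3)] With probability $\eta\theta_n$ a token is born. Its weight is $w_0e^{\beta u}$ for $u$ uniform on $[0,\theta_n]$.
\item[(T4)] Tokens of weight above $\kappa$ \emph{escape} and are removed.
\end{itemize}
In the \emph{single token process} we skip (T3) whenever a token is present.
\end{definition}

\begin{lemma}\label{token}
Put $h=\log(\kappa/w_0)/\beta$ and $M_k=\sum_{n\le k}(\theta_n-c_nb_n)$.
\begin{itemize}
\item[(a)] In both processes the expected total shortfall on turn $n$ is at most $\eta c_nb_n^2/2$.
\item[(b)] In the token process, the probability that nothing escapes by turn $k$ is at most $e^{-\eta(M_k-h)}$. In the single token process it is at most $e^{-\eta(M_k-h)}+2\eta h$.
\end{itemize}
\end{lemma}

The proof is in the Appendix. Note that the step size $\beta$ does not appear in (a), so we may take it large enough to make $h$ negligible. For the rest of this section set
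\[
\delta=\frac1\ell,\quad \rho=d^{-1/8},\quad \eta=\frac1{\sqrt N},\quad \beta=2\ell^2\eta,\quad w_0=d^{-2},\quad \kappa=2\rho\ell,\quad D=\rho^2\sqrt N .
\]
The numerical inequalities below follow from $\rho\le\ell^{-10}$ and $\eta\le d^{-1/2}=\rho^4$.

The algorithm keeps a distribution $q$ on the arms, called the \emph{guide}, and a number $V$. Each arm is \emph{hidden}, \emph{open} or \emph{closed} and has a weight $w(i)$. A hidden arm holds at most one token, and $w(i)$ is the weight of that token, or zero if there is none. It also has a \emph{declared value} $v(i)$. For hidden arms define
\[
y(i)=\max\{w(i),w_0\},\qquad g(i)=1+\delta^2\log(1/v(i)).
\]
Other arms have $g(i)=1$. An open arm has a \emph{bill}, and a closed arm has weight zero.

\begin{algo}
Start with $q$ uniform, $V=dw_0$, and every arm hidden with no token and $v(i)=w_0$. On turn $n$:
\begin{enumerate}
\item[1.] Put $s_n=1$ if $V+\sum_{i\text{ open}}w(i)\le1-10\delta$, and $s_n=0$ otherwise. Put
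\[
G=\sum_i g(i)w(i),\qquad x_n=\sum_i g(i)w(i)e_i+(1-G)q.
\]
\item[2.] Select one of the following exclusive outcomes. With probability $w(i)$, \emph{draw} arm $i$ and play it. With probability $\delta$, take a \emph{guide turn} and play $I_n\sim q$. Otherwise the turn is \emph{idle}. On an idle turn play so that the overall law of $I_n$ is $x_n$, and ignore the feedback.
\item[3.] On a guide turn put $\theta_n=s_nb_n(I_n)/\delta$, divide $q(I_n)$ by $1+\eta b_n(I_n)/(\delta q(I_n))$ and normalise $q$. On other turns put $\theta_n=0$.
\item[4.] For each hidden arm $i$ apply (T1)--(T3) of the single token process with cost $b_n(i)$, where the token is hit exactly when $i$ was drawn. If an open arm $i$ of weight $w$ was drawn, add $\beta b_n(i)^2/(w+\beta b_n(i))$ to its bill and change its weight to $w^2/(w+\beta b_n(i))$. Multiply the weights of open arms by $e^{\beta\theta_n}$. Close any arm whose bill exceeds $D$.
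\item[5.] For each hidden arm with $|y(i)-v(i)|>\delta v(i)$, put $z=y(i)-v(i)$ and \emph{redeclare} $v(i)=y(i)$. Independently with probability $\pi=\min\{1,|z|/\rho\}$ the arm \emph{reports}. In that case add $z/\pi-y(i)$ to $V$ and make the arm open, with weight $w_0$ and bill zero.
\item[6.] Put $X=V-\sum_{i\text{ hidden}}v(i)$. If $|X|>\delta$ then \emph{abort} and run Exp3 for the remaining turns.
\end{enumerate}
\end{algo}

It helps to view $w(i)/\beta$ as a balance. An arm pays its cost when drawn and earns income at the rate $\theta_n$, which estimates the cost of the guide. When the weights nearly fill the simplex the income is switched off, and the guide is then hardly played. A hidden arm has no effect on the switch until it reports.

Let $\sigma$ be the turn on which the algorithm aborts, or $N$ if it never does. Fix an arm $j$ of least total cost, write $q_n$ for the guide at the start of turn $n$, and define
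\[
A=\sum_{n\le\sigma}\big(q_n\cdot b_n-b_n(j)\big),\qquad M=\sum_{n\le\sigma}\big(s_n\,q_n\cdot b_n-b_n(j)\big).
\]
We will show the regret is essentially $M+15\delta(A-M)$, where $\Ex A=O(\ell\sqrt N)$ and $\Ex M=O(\sqrt N)$. First we check that Step 2 makes sense.

\begin{lemma}\label{feasible}
In Step 1 we have $1\le g(i)\le1+2\delta$ and $G\le1-3\delta$. If $s_n=0$ then $G\ge1-15\delta$. No weight ever exceeds $1$. An arm that is hidden at the end of a turn has $y(i),v(i)\le\kappa$. All this remains true if the abort threshold is raised to $2\delta$ and one arm is denied tokens.
\end{lemma}

\begin{proof}
If an arm redeclares without reporting then $\delta v(i)<|z|<\rho$, so its new declared value is below $(1+\delta)\rho\ell$. At the end of each turn $|y(i)-v(i)|\le\delta v(i)$. Hence $y(i),v(i)\in[w_0,\kappa]$, which also gives the bounds on $g(i)$.

Let $W=\sum_{\text{hidden}}y(i)+\sum_{\text{open}}w(i)$. We show by induction that $W\le1-5\delta$. Initially $W=1/d$. The quantity tested in Step 1 differs from $W$ by at most $|X|+\delta\sum_{\text{hidden}}v(i)\le4\delta$. During a turn $W$ grows by a factor at most $e^{\beta\theta_n}$. If $s_n=0$ this factor is $1$. If $s_n=1$ then $W\le1-6\delta$ and the factor is at most $e^{\beta\ell}\le1+\delta$. This completes the induction.

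It follows that $G\le(1+2\delta)W\le1-3\delta$. If $s_n=0$ then $G\ge W-dw_0\ge1-15\delta$.
\end{proof}

In particular $x_n\ge\sum_iw(i)e_i+\delta q$ componentwise, and the idle probability is at least $\delta$. Next we bound the regret of the guide.

\begin{lemma}\label{guide}
We have $\Ex A\le2\ell\sqrt N$, $\ \Ex(A-2\ell\sqrt N)_+\le\sqrt N$ and $\Ex\sum_{n\le\sigma}\theta_n^2\le3\ell^2N/\sqrt d$.
\end{lemma}

\begin{proof}
A guide turn plays arm $i$ with probability $\delta q_n(i)$. For $r=\eta b_n(i)/(\delta q_n(i))$ it multiplies $1/q(j)$ by
\[
\big(1+r\1_{\{i=j\}}\big)\Big(1-\frac{q_n(i)r}{1+r}\Big)\le1+r\1_{\{i=j\}}-q_n(i)(r-r^2).
\]
So on each turn the expected factor is at most $1+\eta b_n(j)-\eta\,q_n\cdot b_n+\ell\eta^2$. Hence
\[
\frac1{q_{k+1}(j)}\exp\Big(\eta\sum_{n\le k}\big(q_n\cdot b_n-b_n(j)\big)-\ell\eta^2k\Big)
\]
is a supermartingale started at $d$. Stopping at $\sigma$ gives $\Ex e^{\eta A}\le e^{2\ell}$. The first two claims follow from Jensen's inequality and $t_+\le e^t$. For the third use $\theta_n\le\ell$ and \eqref{light} to get
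\[
\Ex\sum_{n\le\sigma}\theta_n^2\le\ell\,\Ex\sum_{n\le\sigma}q_n\cdot b_n\le\ell\big(N/\sqrt d+2\ell\sqrt N\big)\le3\ell^2N/\sqrt d.\qedhere
\]
\end{proof}

The next lemma is where we need the adversary to be oblivious. Let $\tau_i$ be the turn on which arm $i$ reports, or $\sigma$ if it never does.

\begin{lemma}\label{hidden}
Fix an arm $i$. The run can be constructed together with random sequences $(c_n,\theta'_n)_{n\le N}$ in $[0,\ell]^2$ such that:
\begin{itemize}
\item[(a)] We have $\Ex c_n\le1$ for all $n$. For $n\le\tau_i$ we have $\theta'_n=\theta_n$, and $c_n$ has conditional mean $1$ given the past.
\item[(b)] There is a process that, given the whole sequences, is the single token process with inputs $b_n(i),c_n,\theta'_n$. The tokens of arm $i$ agree with it up to Step 4 of turn $\tau_i$, and nothing escapes from it before turn $\tau_i$.
\end{itemize}
\end{lemma}

\begin{proof}
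First generate a \emph{shadow run} in which arm $i$ never receives a token and the abort threshold is $2\delta$. Let $\theta'_n$ be its income rate and $\phi_n\ge\delta$ its idle probability on turn $n$. Put $c_n=1/\phi_n$ if that turn is idle and $c_n=0$ otherwise. After the shadow run aborts put $c_n=\theta'_n=0$. Note $c_n\kappa\le1$ and $\eta\theta'_n\le1/2$.

Given the shadow run, generate the single token process for arm $i$ with its declarations and reporting coins. Relabel each idle turn on which the token is hit as a draw of $i$. We claim the result has the law of the true run up to turn $\tau_i$. We may disregard the arms played on idle turns, since they enter no update.

The token's state depends only on the past of the shadow run and on independent coins. So given the joint past, a token of weight $w$ is drawn with probability $\phi_n\cdot w/\phi_n=w$, and guide turns and other draws keep their correct probabilities. Until $i$ reports, the updates of $q$, $V$ and the other arms do not involve its token, and neither do the costs. The values of $X$ in the two runs differ by $v(i)-w_0\le\kappa\le\delta$, so the shadow run cannot abort before turn $\tau_i$. This proves the claim. Finally, by Lemma \ref{feasible} a token that passes $\kappa$ makes the arm report on the same turn.
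\end{proof}

Now we show the best arm cannot get far ahead of the income rate.

\begin{lemma}\label{merit}
We have $\Ex M\le16\sqrt N$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{hidden} to arm $j$ and put $\tau=\tau_j$. Write $M=M'+M''+\xi$ where
\begin{gather*}
M'=\sum_{n\le\tau}\big(\theta_n-c_nb_n(j)\big),\qquad M''=\sum_{\tau<n\le\sigma}\big(\theta_n-b_n(j)\big),\\
\xi=\sum_{n\le\sigma}\big(s_n\,q_n\cdot b_n-\theta_n\big)+\sum_{n\le\tau}(c_n-1)b_n(j).
\end{gather*}
Both sums in $\xi$ are stopped martingales. By Lemma \ref{guide} and \eqref{light} their variances are at most $3\ell^2N/\sqrt d$ and $\ell N/\sqrt d$. Hence $\Ex|\xi|\le2\sqrt N$.

To bound $M'$ fix $t\ge0$ and condition on the shadow run. Let $k$ be the first turn with $\sum_{n\le k}(\theta'_n-c_nb_n(j))\ge(1+t)\sqrt N$. Each term is at most $\ell\le\sqrt N$. So if $M'\ge(2+t)\sqrt N$ then $k$ exists and $k<\tau$, and nothing has escaped by turn $k$. Since $\eta h\le2\ell\eta/\beta=\delta$, Lemma \ref{token}(b) gives
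\[
P\big(M'\ge(2+t)\sqrt N\big)\le e^{-t}+2\delta .
\]

After turn $\tau$ the arm is open. Its bill grows by at most $\beta b_n(j)^2$ per turn in expectation. By \eqref{light} it is closed with probability at most $\beta N/(D\sqrt d)=2\ell^2\rho^2\le\delta$. While it is open with weight $w$, a draw has probability $w$ and adds $\beta b_n(j)/w^2$ to $1/w$. Write $w_{k+1}$ for its weight after turn $k$, before any closing. Then
\[
\frac1{w_{k+1}}\exp\Big(\beta\sum_{\tau<n\le k}\big(\theta_n-b_n(j)\big)\Big),
\]
stopped at $\sigma$ or on closing, is a supermartingale started at $d^2$. Since weights are at most $1$, Markov's inequality gives
\[
P\big(M''\ge(1+t)\sqrt N\big)\le d^2e^{-2\ell^2(1+t)}+\delta\le e^{-t}+\delta .
\]

Thus $P\big(M'+M''\ge(3+2t)\sqrt N\big)\le2e^{-t}+3\delta$. Integrating this tail gives
\[
\Ex\min\{M'+M'',\,2\ell\sqrt N\}\le(3+4+6)\sqrt N.
\]
Since $M\le A$ we have $M\le\min\{M'+M'',2\ell\sqrt N\}+|\xi|+(A-2\ell\sqrt N)_+$. Lemma \ref{guide} completes the proof.
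\end{proof}

It remains to account for what the algorithm pays. Let $Z$ be the sum of $|z|$ over all redeclarations. The adversary can make $Z$ large, and so force many reports or an abort. The factors $g(i)$ turn a large $Z$ into a gain that covers both.

\begin{lemma}\label{account}
We have
\[
\Ex\sum_{n\le\sigma}\big(x_n\cdot b_n-b_n(j)\big)\le(1-15\delta)\Ex M+15\delta\,\Ex A+3\sqrt N+\Big(2\rho-\frac1{8\ell^5}\Big)\sqrt N\,\Ex Z .
\]
\end{lemma}

\begin{proof}
Define the nonnegative potential
\[
\Phi=\frac1\beta\sum_{i\text{ hidden}}\big(g(i)y(i)+\delta^2v(i)\big)+\frac1\beta\sum_{i\text{ open}}w(i).
\]
Initially $\Phi\le2/(\beta d)\le\sqrt N$. Opening or closing an arm does not increase $\Phi$.

Consider Step 4. Drawing a hidden arm $i$ changes $\Phi$ by $-g(i)b_n(i)$ plus $g(i)$ times the shortfall. Drawing an open arm changes $\Phi$ by $-b_n(i)$ plus the amount billed. Multiplying the weights adds at most $G(e^{\beta\theta_n}-1)/\beta\le G\theta_n+\beta\theta_n^2$. Given $\theta_n$, births add at most $d\cdot\eta\theta_n\cdot4w_0\theta_n\le\beta\theta_n^2$ in expectation. Let $F_n$ be twice the shortfall on turn $n$, plus the amount billed, plus $2\beta\theta_n^2$. Write $\Ex_n$ for expectation given the past and $\Phi'_n$ for the change of $\Phi$ in Step 4. Since $\Ex_n\theta_n=s_n\,q_n\cdot b_n$, Lemma \ref{feasible} gives
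\begin{equation}\label{step}
x_n\cdot b_n+\Ex_n[\Phi'_n-F_n]\le(1-G+Gs_n)\,q_n\cdot b_n\le\big(s_n+15\delta(1-s_n)\big)\,q_n\cdot b_n .
\end{equation}

In Step 5 a redeclaration from $v$ to $y=v+z$ has $\max\{y,v\}\le2|z|/\delta$. So it lowers $\Phi$ by
\[
\frac{\delta^2}\beta\Big(y\log\frac yv-y+v\Big)\ge\frac{\delta^2}\beta\cdot\frac{z^2}{2\max\{y,v\}}\ge\frac{\delta^3|z|}{4\beta}=\frac{\sqrt N\,|z|}{8\ell^5}.
\]

Now we bound $\Ex\sum_nF_n$. By Lemmas \ref{hidden} and \ref{token}(a) the expected total shortfall is at most $\sum_n\eta\|b_n\|^2/2\le\sqrt N/2$. By Lemma \ref{guide} we have $2\beta\,\Ex\sum_n\theta_n^2\le12\ell^4\sqrt{N/d}\le\sqrt N$. A bill grows in steps of at most $1\le D$, so it never exceeds $2D$. The expected number of reports is at most $\Ex Z/\rho$. Hence $\Ex\sum_nF_n\le2\sqrt N+2\rho\sqrt N\,\Ex Z$. To finish, sum \eqref{step} over $n\le\sigma$, subtract $\sum_{n\le\sigma}b_n(j)$ and take expectations.
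\end{proof}

\begin{proof}[Proof of Theorem 1]
The error $X$ starts at zero and changes only at redeclarations. It changes by $z/\pi-z$ with probability $\pi$ and by $-z$ otherwise. This has mean zero and variance $z^2(1/\pi-1)\le\rho|z|$. By Chebyshev's inequality at time $\sigma$, the algorithm aborts with probability at most $\rho\ell^2\,\Ex Z$. After an abort Exp3 adds at most $\sqrt{2N\ell}$ to the expected regret. By Lemmas \ref{guide}, \ref{merit} and \ref{account} the total is at most
\[
(16+30+3)\sqrt N+\Big(2\rho+\sqrt2\,\rho\,\ell^{5/2}-\frac1{8\ell^5}\Big)\sqrt N\,\Ex Z .
\]
The last bracket is negative because $\rho\le\ell^{-10}$.
\end{proof}

By \cite[Theorem 5.1]{ACFS} every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{dN},N\}$ on some fixed sequence in $[0,1]^d$. Multiply that sequence by $L/\sqrt d$. It follows that for all $d\ge2$ and $N\ge1$ the minimax regret in our setting lies between $\frac1{20}$ and $50$ times $L\min\{\sqrt N,N/\sqrt d\}$.

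\section{Pseudo-Regret}

\begin{theorem}
There is an absolute constant $C$ and a bandit algorithm that, given $d$, $L$ and $N\ge2$, has both of the following guarantees for nonnegative cost vectors of norm at most $L$.
\begin{itemize}
\item[(a)] On every fixed sequence the expected regret is at most $CL\sqrt N$.
\item[(b)] For i.i.d costs with a unique optimal arm the pseudo-regret is at most $CL^2\log(N)/\Delta$.
\end{itemize}
\end{theorem}

In contrast to the full information bound of \cite{AL}, the factor $\log N$ is unavoidable for bandits. By \cite{LR} an algorithm whose pseudo-regret is $o(N^\alpha)$ for every $\alpha>0$ on all two-armed Bernoulli instances has pseudo-regret $\Omega(\log(N)/\Delta)$ as $N\to\infty$ when the means are near $1/2$.

The theorem is trivial for $N<6$. If $d>N$ then $\|a\|\le1$ forces $1/\Delta\ge\sqrt{d-1}\ge\sqrt N$, so uniform play satisfies both bounds. Hence assume $N\ge6$ and $d\le N$. We use tokens a second time, to test whether a candidate arm $i_0$ is better than all the others by a margin $\Ep\le1/2$.

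\begin{algo}
Put $T_1=\lceil7000\log(N)/\Ep^2\rceil$ and play epochs of lengths $T_1,2T_1,4T_1,\ldots$ until the test fails or the horizon is reached. An epoch of length $T$ starts with no tokens and uses
\[
\eta=\frac6{\Ep T},\qquad\beta=3\eta\log N,\qquad w_0=N^{-3},\qquad\kappa=\frac12 .
\]
Each arm $i\ne i_0$ may hold many tokens. Let $w_n(i)$ be their total weight at the start of turn $n$ and put $W_n=\sum_{i\ne i_0}w_n(i)$. On turn $n$ toss a fair coin.
\begin{enumerate}
\item[1.] On heads play $i_0$. Put $c_n=0$ and $\theta_n=\Ep+2b_n(i_0)$.
\item[2.] On tails put $c_n=2$ and $\theta_n=\Ep$. Play each $i\ne i_0$ with probability $2w_n(i)$, and otherwise play $i_0$. Hit a random set of tokens of the played arm. Choose its law so that, given the past and the coin, the tokens of any one arm are hit independently with probabilities twice their weights.
\item[3.] Complete (T1)--(T3) for every arm $i\ne i_0$. The test \emph{fails} if the total weight now exceeds $1/2$, or if the sum of $W_n$ over all its turns so far exceeds $T_1$.
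\end{enumerate}
\end{algo}

Step 2 is possible because $W_n\le1/2$, and because independent hits on arm $i$ produce a nonempty set with probability at most $2w_n(i)$.

\begin{lemma}\label{test}
On every fixed sequence, the expected regret to any arm over the turns of Algorithm 2 is $O(\log(N)/\Ep)$. If the costs are i.i.d with $i_0=j^*$ and $\Ep\le\Delta/4$, then the test fails with probability at most $1/8$.
\end{lemma}

\begin{proof}
Condition on the history up to the start of an epoch of length $T$. Given the coins, the tokens of each arm follow the token process of Definition 1 until the test ends, and we may continue that process artificially afterwards. Let $U$ be the sum of $(w-w_0)/\beta$ over all tokens.

In expectation, hits change $U$ by $-\sum_iw_n(i)b_n(i)$ plus the shortfall. By Lemma \ref{token}(a) the expected shortfall is at most $\eta/2$ per turn. Since $\theta_n\le3$ and $9\beta\le\Ep$, step (T2) adds at most $W_n(\theta_n+\Ep)$. Births add at most $2d\eta w_0\theta_n^2\le\eta/2$ in expectation. Put $r_n=\sum_iw_n(i)(b_n(i)-b_n(i_0))$, which is the conditional expected regret to $i_0$ on turn $n$. Since $\Ex\theta_n=\Ep+b_n(i_0)$ and $\eta T=6/\Ep$, summing over the turns played in the epoch gives
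\begin{equation}\label{epoch}
\Ex\Big[\sum_nr_n+U_{\rm end}\Big]\le2\Ep\,\Ex\sum_nW_n+\frac6\Ep .
\end{equation}
There are at most $2\log N$ epochs and the $W_n$ sum to at most $T_1+1$ over the whole test. So the expected regret to $i_0$ is $O(\log(N)/\Ep)$.

Now let $j\ne i_0$ and let $M$ be the sum of $\theta_n-c_nb_n(j)$ over the turns played in the epoch. An escape makes the test fail, and $h\le1/\eta$. As in Lemma \ref{merit} we get $P(M\ge3+(1+t)/\eta)\le e^{-t}$ from Lemma \ref{token}(b). By optional stopping
\[
\Ex\sum_n\big(\Ep+b_n(i_0)-b_n(j)\big)=\Ex M\le3+\frac2\eta\le\frac{\Ep T}2 .
\]
Every epoch after the first is preceded by a completed epoch of length $T/2$, whose terms $\Ep$ on the left cancel this right-hand side. Summing over the epochs gives $\Ex\sum_n(b_n(i_0)-b_n(j))\le\Ep T_1/2$. This proves the first claim.

For the second claim average \eqref{epoch} over the costs. We have $\Ex\sum_nr_n\ge4\Ep\,\Ex\sum_nW_n$, and so in each epoch $\Ex[2\Ep\sum_nW_n+U_{\rm end}]\le6/\Ep$. There are at most $N^2$ tokens, so a total weight above $1/2$ forces $U_{\rm end}\ge1/(4\beta)$. This has probability at most $24\beta/\Ep=432\log(N)/(\Ep^2T)$, which sums over the epochs to at most $864/7000$. Over the whole test $\Ex\sum_nW_n\le6\log(N)/\Ep^2$, so this sum exceeds $T_1$ with probability at most $6/7000$. The two probabilities add to less than $1/8$.
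\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $K\ge0$ be the largest integer with $2^K\le\sqrt N/\log N$. The algorithm plays stages $k=1,\ldots,K+1$ until the horizon is reached. In stage $k\le K$ put $\Ep=2^{-k}$. Run the algorithm of Theorem 1 with horizon $m=10^4/\Ep^2$, or with the remaining horizon if that is smaller. Let $i_0$ be the arm played on a uniformly random one of these turns, and run Algorithm 2 until it fails. In stage $K+1$ run the algorithm of Theorem 1 on all remaining turns.

By Theorem 1 and Lemma \ref{test}, given the past, stage $k$ has expected regret $O(2^k\log N)$ to any fixed arm. This includes $k=K+1$. Summing over $k$ proves (a).

For (b) let $k_0$ be least with $2^{-k_0}\le\Delta/4$. Suppose $k_0\le k\le K$ and stage $k$ starts with at least $m$ turns left. Its candidate is suboptimal with probability at most $50\sqrt m/(\Delta m)\le1/8$. If the candidate is optimal the test fails with probability at most $1/8$. Hence stage $k\ge k_0$ is reached with probability at most $4^{k_0-k}$. The pseudo-regret equals the expected regret to $j^*$, so it is at most a constant times
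\[
\log N\Big(\sum_{k<k_0}2^k+\sum_{k\ge k_0}2^k4^{k_0-k}\Big)\le3\cdot2^{k_0}\log N\le\frac{24\log N}\Delta .\qedhere
\]
\end{proof}

\section{Counterexamples}

The Subgradient bound for full information allows signed costs and adaptive adversaries. With bandit feedback either of these brings back the dimension.

\subsection{Signed Costs}

\begin{example}
Let every $b_n=-e_j$ for one uniformly random arm $j$. Any algorithm misses $j$ on its first $\lfloor d/2\rfloor$ turns with probability at least $1/2$. So for some $j$ its expected regret is at least $\frac12\min\{N,\lfloor d/2\rfloor\}$.
\end{example}

\subsection{Adaptive Adversaries}

An \emph{adaptive} adversary may choose the law of $b_n$ using the arms played and the costs paid before turn $n$.

\begin{example}
Let $d\ge20$. For every algorithm there are an arm $j$ and an adaptive adversary, with nonnegative costs of norm at most $1$, such that
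\[
\Ex\sum_{n=1}^N\big(b_n(I_n)-b_n(j)\big)\ge\frac1{160}\min\big\{\sqrt{N\log d},\,N/\sqrt d\big\}.
\]
\end{example}

\begin{proof}
Put $\mu=1/(10\sqrt d)$ and $\Ep=\frac1{40}\min\{\sqrt{\log(d)/N},1/\sqrt d\}$. We define adversaries $P_0,\ldots,P_d$. Under each of them $b_n(i)\in\{0,J_n(i)\}$ has conditional mean $\mu$, except that under $P_i$ arm $i$ has conditional mean $\mu-\Ep$. Let $\Lambda_n(i)$ be the likelihood ratio of $P_i$ to $P_0$ for the observations before turn $n$, frozen once it is at least $\sqrt d$. Put
\[
S_n=d+\sum_i\Lambda_n(i),\qquad J_n(i)=\frac{\sqrt d}5\Big(\frac1d+\frac{\Lambda_n(i)}{S_n}\Big).
\]
Since $J_n(i)\ge2\mu$, an observation at most doubles the ratio. Hence $\Lambda_n(i)\le2\sqrt d$ and $J_n(i)\le3/5$. The vector of probabilities of nonzero costs lies in the polytope $\{p\in[0,1]^d:\sum_iJ_n(i)^2p(i)\le1/25\}$. Each vertex has at most one fractional component. Sampling a vertex and rounding that component gives a joint law with the right marginals and $\|b_n\|^2\le10/25$.

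A play of $i$ contributes relative entropy at most $2\Ep^2/(\mu J_n(i))\le100\Ep^2S_n/\Lambda_n(i)$, by the $\chi^2$ bound. Change measure to $P_0$ on the turns before freezing and use $\Ex_0S_n=2d$ to get
\[
\frac1d\sum_i\Ex_i\log\Lambda_{N+1}(i)\le\frac{100\Ep^2}d\sum_n\Ex_0S_n=200\Ep^2N\le\frac{\log d}8 .
\]
The negative part of $\log\Lambda_{N+1}(i)$ has $P_i$-mean at most $\max_t\,t\log(1/t)=1/e$. So on average over $i$, the $P_i$-probability that $\Lambda(i)$ freezes is at most $1/4+2/(e\log d)$. The expected number of plays of $i$ before freezing is at most $\sqrt d$ times larger under $P_i$ than under $P_0$, so its average is at most $N/\sqrt d$. Hence for some $j$, under $P_j$ the expected number of plays of $j$ is at most
\[
N\Big(\frac14+\frac2{e\log d}+\frac1{\sqrt d}\Big)\le\frac{3N}4 .
\]
The expected regret to $j$ is then at least $\Ep N/4$.
\end{proof}

\section*{Appendix: Probability}

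\begin{proof}[Proof of Lemma \ref{token}]
Consider the token process. We claim the expected number of tokens per unit weight has a density $f$ with
\[
f(w)\le\frac\eta{\beta w}\quad\text{for } w\in[w_0,\kappa]
\]
at the start of each turn. Initially $f=0$. After (T1) the density at $w\in[w_0,\kappa]$ is
\[
(1-c_nw)f(w)+c_n(w+\beta b_n)f(w+\beta b_n)\le(1-c_nw)\frac\eta{\beta w}+\frac{c_n\eta}\beta=\frac\eta{\beta w}.
\]
Step (T2) preserves the bound, because $dw/w$ is invariant under scaling, and it empties the interval $[w_0,w_0e^{\beta\theta_n})$. Step (T3) refills that interval with density exactly $\eta/(\beta w)$. Step (T4) only removes tokens. This proves the claim.

A token dies on turn $n$ only if it is hit at a weight below $w_0+\beta b_n$. By the claim, hits occur with density at most $c_n\eta/\beta$ per unit weight. So the expected number of deaths is at most $\eta c_nb_n$, and the expected shortfall is at most
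\[
\int_{w_0}^{w_0+\beta b_n}\frac{c_n\eta}\beta\cdot\frac{w_0-w+\beta b_n}\beta\,dw=\frac{\eta c_nb_n^2}2 .
\]

The expected number of births on turn $n$ is $\eta\theta_n$. By the claim, the expected number of tokens present between turns is at most $\eta h$. Let $p_n\le1/2$ be the probability that a token is born on turn $n$ and escapes by turn $k$. Every token that is born has died, has escaped or is still present, so $\sum_np_n\ge\eta(M_k-h)$. The births on different turns and the histories of the resulting tokens are independent. Hence nothing escapes by turn $k$ with probability $\prod_n(1-p_n)\le e^{-\eta(M_k-h)}$.

The single token process is obtained from the token process by discarding each token that is born while an undiscarded token is present. This can only reduce the shortfall. For (b), condition on the event that, among the tokens of the token process that escape by turn $k$, the oldest is born on turn $n$. That token is discarded only if some token is present at the start of turn $n$. The conditioning restricts the outcome for each earlier birth turn, independently, to an event of probability at least $1/2$. So the conditional expected number of tokens present is at most $2\eta h$, and this bounds the probability that the token is discarded.
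\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} D. Anderson and D. Leith. Optimality of the subgradient algorithm in the stochastic setting. arXiv:1909.05007, 2019.
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32, 2002.
\bibitem{BCL} S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. arXiv:1711.01037, 2017.
\bibitem{BS} S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
\bibitem{DWZ} C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
\bibitem{HKMMS} A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS, 2020.
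\bibitem{HYZ} Z. Huang, K. Yi and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS, 2012.
\bibitem{ITH} S. Ito, T. Tsuchiya and J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT, 2022.
\bibitem{KNVM} T. Koc\'ak, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
\bibitem{KP} J. Kwon and V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. JMLR 17, 2016.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. 6, 1985.
\bibitem{MZ} T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
\bibitem{MG} J. Mourtada and S. Ga\"iffas. On the optimality of the Hedge algorithm in the stochastic regime. JMLR 20, 2019.
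\bibitem{NIKM} Q. Nguyen, S. Ito, J. Komiyama and N. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. COLT, 2025.
\bibitem{PR} B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
\bibitem{TIH} T. Tsuchiya, S. Ito and J. Honda. Stability-penalty-adaptive follow-the-regularized-leader: sparsity, game-dependency, and best-of-both-worlds. NeurIPS, 2023.
\bibitem{Z1} M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
\bibitem{Z2} M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\bibitem{ZS} J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR 22, 2021.
\end{thebibliography}

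\end{document}
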